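# Almost sure limits of wide neural networks, and Bayesian inference over their widths

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of all widths can be built from one infinite array of Gaussian parameters. Their outputs converge in distribution to a Gaussian process (GP), but for a fixed array they do not converge. We determine what they do instead. At fixed depth they obey an almost sure central limit theorem, a quenched large deviation principle, and a functional law of the iterated logarithm. The last two are governed by Derrida's generalised random energy model, with one level per layer. Consequently, one can freeze every parameter, apply Bayes' rule to the *widths* alone, and recover the GP posterior. For bias-free sigmoidal networks of growing depth $L$, with widths between $n$ and $2n$, we find exactly how much data this tolerates. It succeeds below $\sum_{j\le L}\min\{j\log\chi,\log n\}$ nats of posterior-to-prior divergence and fails above, where $\chi>1$ is the expansion rate of a layer.

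## 1. Introduction

Let $\theta$ consist of i.i.d. $\mathcal N(0,1)$ variables $W^l_{ij}$, $b^l_i$, $w_i$, with $i,j\in\mathbb N$ and $l\le L$. Each vector of widths $d\in\mathbb N^L$ cuts a fully connected network out of $\theta$. Starting from $h^0(x)=\sigma_wx/\sqrt{d_0}$, $x\in\mathbb R^{d_0}$, it computes

$$
u^l_{d,i}(x)=\sigma_bb^l_i+\langle W^l_i,h_d^{l-1}(x)\rangle,\qquad
h^l_{d,i}(x)=\frac{\sigma_w}{\sqrt{d_l}}\,\phi(u^l_{d,i}(x))\,\mathbb 1\{i\le d_l\},\qquad
f_d(x)=\langle w,h^L_d(x)\rangle .
$$

This is the 'infinite width, finite fan-out' construction of Matthews et al. (2018), in the NTK parametrisation. We omit the output bias, which would add the same constant to every $f_d$.

Hron et al. (2020) proved that the function space posterior of a wide Bayesian neural network converges to the posterior of the limiting GP (the NNGP). They also tried to define an infinitely wide network as $\lim_df_d$ for fixed $\theta$, and noted that no finite limit exists. We ask what lies behind this divergence. *Which functions occur among the truncations $f_d$ of a single draw $\theta$, and are there enough of them to carry a posterior?*

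## 2. Large width behaviour of a single draw

The law of $f_d$ at one large $d$ is well understood. It converges to the NNGP (Neal, 1996; Matthews et al., 2018), also as a random continuous function and with rates (Bracale et al., 2021; Hanin, 2023; Favaro et al., 2025). Its moderate and large deviations are known (Macci et al., 2024, 2026). These results average over $\theta$. The almost sure results of Yang (2019) concern averages over neurons, such as empirical kernels. For $L=1$ the output is a normalised i.i.d. sum, and its almost sure behaviour is classical (Strassen, 1964; Kuelbs, 1976; Brosamler, 1988; Schatte, 1988). We know of no such result for deep networks, where adding one neuron changes every summand in the layers above it.

Let $K^0(x,x')=\langle h^0(x),h^0(x')\rangle$ and $K^l=T_l[K^{l-1}]$, where

$$T_l[k](x,x')=\sigma_w^2\,\mathbb E\,\phi(U)\phi(U').$$

Here $(U,U')$ is centred Gaussian, with variances $\sigma_b^2+K^{l-1}(x,x)$ and $\sigma_b^2+K^{l-1}(x',x')$, and covariance $\sigma_b^2+k(x,x')$. The NNGP kernel is $K=K^L$. Define

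$$B_0=0,\qquad B_j=T_L\circ\dots\circ T_{L-j+1}[0]\quad(0<j<L),\qquad B_L=K .$$

If two truncations share their top $j$ widths and differ greatly in the next, their covariance is close to $B_j$, *whatever happens further down*. The truncations are therefore arranged in a tree.

The increments $A_j=B_j-B_{j-1}$ are positive semidefinite kernels (Appendix B.1). Fix a compact input set $\mathbb X$. Let $\|\cdot\|_j$ be the norm of the reproducing kernel Hilbert space (RKHS) of $A_j$ on $\mathbb X$, set to $\infty$ outside that space. For $g\in C(\mathbb X)$, put

$$
I(g)=\inf\Big\{\sum_{j=1}^L\|g_j\|_j^2:\ \ g=\sum_{j=1}^Lg_j,\ \ \sum_{i\le j}\|g_i\|_i^2\le j\ \text{ for all }j\Big\}. \tag{1}
$$

The set $\mathcal G=\{I<\infty\}$ is compact and convex.

**Assumption 1.** The depth is fixed and $\phi$ is Lipschitz. With $\lambda=\log\log N$, the sequence $r_N\le\sqrt N$ satisfies $r_N/\lambda\to\infty$. We write $\mathcal D_N$ for the set of $d$ with all $d_l\in[r_N,N]$, and $\pi_N$ for the distribution on $\mathcal D_N$ proportional to $1/(d_1\cdots d_L)$.

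**Proposition 1.** *Under Assumption 1, almost every $\theta$ has the following properties as $N\to\infty$.*

*(i) For every finite $X\subset\mathbb X$, the law of $f_d(X)$ under $d\sim\pi_N$ converges weakly to $\mathcal N(0,K(X,X))$.*

*(ii) For every $V:C(\mathbb X)\to\mathbb R$ which is Lipschitz on bounded sets,*

$$\frac1\lambda\log\sum_d\pi_N(d)\,e^{\lambda V(f_d/\sqrt{2\lambda})}\ \to\ \max_{g\in\mathcal G}\,\{V(g)-I(g)\}.$$

*(iii) The sets $\{f_d/\sqrt{2\lambda}:d\in\mathcal D_N\}$ converge to $\mathcal G$ in the Hausdorff distance of the supremum norm.*

*(iv) For equal widths, the cluster set of $f_{(n,\dots,n)}/\sqrt{2\log\log n}$ is the unit ball of the RKHS of $K$.*

All proofs are in Appendix B. The nested constraints in (1) are those of the generalised random energy model (GREM; Derrida, 1985; Capocaccia et al., 1987; Bovier & Kurkova, 2004). Each layer offers about $\log N$ distinct scales, and hence $\lambda$ nats of choice. The top $j$ components of the output can only draw on the top $j$ layers.

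If $\phi$ is odd and $\sigma_b=0$, then $B_j=0$ for $j<L$. In that case $\mathcal G$ is the RKHS ball of radius $\sqrt L$, the constant familiar from multiparameter sums (Wichura, 1973). The order of the lower bound on $r_N$ cannot be reduced (Appendix A).

The dependence on depth can be made explicit. Take an input with $K^l(x,x)=q>0$ for all $l$, and let

$$\Lambda_L=\lim_{N\to\infty}\ \max_{d\in\mathcal D_N}\frac{f_d(x)}{\sqrt{2q\log\log N}} .$$

By Mehler's formula, $\psi(c)=T_l[qc](x,x)/q$ is the generating function of a branching process (cf. Liang & Tran-Bach, 2022). Its mean $\chi=\psi'(1)$ separates order from chaos (Poole et al., 2016). Let $c_\infty$ be its extinction probability.

**Corollary 1.** *As $L\to\infty$:*

- *$\Lambda_L$ has a finite limit if $\chi<1$. The same holds for the critical ReLU network ($\sigma_w^2=2$, $\sigma_b=0$).*
- *$\Lambda_L\sim\sqrt{2/\psi''(1)}\,\log L$ if $\chi=1$ and $0<\psi''(1)<\infty$.*
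- *$\Lambda_L\sim\sqrt{(1-c_\infty)L}$ if $\chi>1$.*

## 3. The posterior over widths

Consider data $D=(X,y)$, a likelihood $\ell(f(X))$, and a prior $\pi$ on $d$. Keeping $\theta$ frozen, define the *width posterior*

$$\pi(d\mid D,\theta)=\pi(d)\,\ell(f_d(X))/\hat Z,\qquad \hat Z=\sum_d\pi(d)\,\ell(f_d(X)).$$

Write $P_f$, $P_{f|D}$ and $Z=\int\ell\,\mathrm dP_f$ for the NNGP prior, posterior and evidence. The main example is

$$\ell(z)=\exp\{-|y-z|^2/(2\sigma^2)\},\qquad\sigma>0\text{ fixed}. \tag{2}$$

**Corollary 2.** *Under Assumption 1, with $\pi=\pi_N$, almost every $\theta$ satisfies the following for all finite datasets with inputs in $\mathbb X$ simultaneously.*

*(a) If $\ell$ is bounded and continuous and $Z>0$, the finite-dimensional distributions of $f_d$ under the width posterior converge to those of $P_{f|D}$.*

*(b) Use (2) with targets $\sqrt{2\lambda}\,y$. Under the width posterior, $f_d/\sqrt{2\lambda}$ concentrates at the unique minimiser of $I(g)+|y-g(X)|^2/\sigma^2$. Let $\alpha=(K(X,X)+\sigma^2\mathrm{Id})^{-1}y$. The minimiser equals the NNGP prediction $K(\cdot,X)\alpha$ if and only if*

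$$\alpha^\top B_j(X,X)\,\alpha\le j\qquad\text{for all }j\le L .$$

Part (a) supplies a replacement for the missing limit map of Hron et al. (2020). A single array determines a *distribution* over functions, and conditioning that distribution gives the right answer for every dataset.

Part (b) shows where this ends. Consider one observation of the critical ReLU network, with $q=1$. Then $\mathrm{KL}(P_{f|D}\|P_f)=\alpha^2\lambda+O(1)$. For $j<L$, the ratio $B_j/j$ is nonincreasing and starts at $1/\pi$. The criterion is therefore $\alpha^2\le\min\{L,\pi\}$, where $\pi=3.14\ldots$, and depth beyond four layers does not raise the threshold.

## 4. Growing depth

At fixed depth, the widths carry only $O(\log\log N)$ nats. Much more is available in a deep chaotic network, because a small change to an early width is amplified by the later layers.

**Assumption 2.** We have $\sigma_b=0$, $\sigma_w=1$, and $|h^0(x)|=1$ for every input. The function $\phi$ is odd, bounded, nondecreasing, and concave on $[0,\infty)$. It has two bounded continuous derivatives, and $\mathbb E\phi(\xi)^2=1$ for $\xi\sim\mathcal N(0,1)$.

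After rescaling, this covers bias-free erf and tanh networks at a nonzero fixed point of the variance recursion. It forces $\chi=\mathbb E\phi'(\xi)^2>1$.

Let $\pi$ be uniform on $\{n,\dots,2n\}^L$. The depth, the input dimension, the data, and a finite set $X^*\supset X$ of training and test inputs may all depend on $n$. The NNGP is the one of depth $L$. Put

$$M=L+|X^*|+|y|^2,\qquad H=\min\{L,\log n\},\qquad S=\sum_{j=1}^L\min\{j\log\chi,\ \log n\}.$$

**Proposition 2.** *Let Assumption 2 hold, with likelihood (2). Suppose $n,L\to\infty$ and $\log M=o(H)$. Write $\mathrm{KL}=\mathrm{KL}(P_{f|D}\|P_f)$.*

*(a) If $\limsup\mathrm{KL}/S<1$, then $\hat Z/Z\to1$ in probability. Moreover, for any 1-Lipschitz functions $\Phi_n:\mathbb R^{X^*}\to[0,1]$,*

$$\sum_d\pi(d\mid D,\theta)\,\Phi_n(f_d(X^*))-\int\Phi_n\,\mathrm dP_{f|D}\to0\quad\text{in probability}.$$

*(b) If $\liminf\mathrm{KL}/S>1$, there are deterministic sets $\mathcal U_n\subset\mathbb R^X$ with $P_{f|D}(f(X)\in\mathcal U_n)\to1$ such that, with probability tending to one, no $d\in\{n,\dots,2n\}^L$ has $f_d(X)\in\mathcal U_n$.*

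For $L\le\log_\chi n$, the capacity is *quadratic* in depth: $S\sim\frac12L^2\log\chi$. For $L\gg\log n$, it is $S\sim L\log n$, the logarithm of the number of width vectors.

As an illustration, $m$ orthogonal inputs with labels $\pm1$ have $\mathrm{KL}=c_\sigma m$, where

$$2c_\sigma=\log(1+\sigma^{-2})-\sigma^2(1+\sigma^2)^{-2}.$$

The transition then occurs at $m\sim S/c_\sigma$. Deep chaotic kernels are close to the identity on well separated inputs, but the proposition assumes no separation.

Hron et al. (2020) draw exact posterior samples by proposing a fresh $\theta$ and accepting it with probability $\ell$. Below the threshold, one may keep $\theta$ and propose only widths, with asymptotically the NNGP acceptance rate and predictions. The principle that about $e^{\mathrm{KL}}$ independent proposals are needed is due to Chatterjee & Diaconis (2018), and we use their truncation idea. Our contribution is that the dependent family $(f_d)$ is worth $e^{(1+o(1))S}$ such proposals.

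Strong lottery tickets (Ramanujan et al., 2020; Malach et al., 2020) also fit data without changing weights. They choose a mask over the parameters, whereas here only $L$ integers are chosen.

## 5. Conclusion

The truncations of one random network equidistribute according to the NNGP. Their extremes form a GREM, and in deep chaotic networks they support Bayesian inference up to a sharp information threshold. These results concern fully connected Gaussian networks, and they give no efficient way to search over widths. We leave open the analogue of Proposition 2 with biases or at the edge of chaos.

## References

Athreya, K. and Ney, P. *Branching Processes*. Springer, 1972.

Bovier, A. and Kurkova, I. Derrida's generalised random energy models 1. *Ann. Inst. H. Poincaré Probab. Statist.*, 2004.

Bracale, D., Favaro, S., Fortini, S., and Peluchetti, S. Large-width functional asymptotics for deep Gaussian neural networks. arXiv:2102.10307, 2021.

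Brosamler, G. An almost everywhere central limit theorem. *Math. Proc. Cambridge Philos. Soc.*, 1988.

Capocaccia, D., Cassandro, M., and Picco, P. On the existence of thermodynamics for the generalized random energy model. *J. Stat. Phys.*, 1987.

Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

Derrida, B. A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.*, 1985.

Favaro, S., Hanin, B., Marinucci, D., Nourdin, I., and Peccati, G. Quantitative CLTs in deep neural networks. *Probab. Theory Relat. Fields*, 2025.

Hanin, B. Random neural networks in the infinite width limit as Gaussian processes. *Ann. Appl. Probab.*, 2023.

Hayou, S., Doucet, A., and Rousseau, J. On the impact of the activation function on deep neural networks training. *ICML*, 2019.

Hron, J., Bahri, Y., Novak, R., Pennington, J., and Sohl-Dickstein, J. Exact posterior distributions of wide Bayesian neural networks. arXiv:2006.10541, 2020.

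Kuelbs, J. A strong convergence theorem for Banach space valued random variables. *Ann. Probab.*, 1976.

Liang, T. and Tran-Bach, H. Mehler's formula, branching process, and compositional kernels of deep neural networks. *J. Amer. Statist. Assoc.*, 2022.

Macci, C., Pacchiarotti, B., and Torrisi, G. L. Large and moderate deviations for Gaussian neural networks. Preprint, 2024.

Macci, C., Pacchiarotti, B., Papagiannouli, K., Torrisi, G. L., and Trevisan, D. Functional large deviations for wide deep neural networks with Gaussian initialization and Lipschitz activations. arXiv:2601.18276, 2026.

Malach, E., Yehudai, G., Shalev-Shwartz, S., and Shamir, O. Proving the lottery ticket hypothesis: pruning is all you need. *ICML*, 2020.

Matthews, A., Rowland, M., Hron, J., Turner, R., and Ghahramani, Z. Gaussian process behaviour in wide deep neural networks. arXiv:1804.11271, 2018.

Neal, R. *Bayesian Learning for Neural Networks*. Springer, 1996.

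Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J., and Ganguli, S. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

Ramanujan, V., Wortsman, M., Kembhavi, A., Farhadi, A., and Rastegari, M. What's hidden in a randomly weighted neural network? *CVPR*, 2020.

Schatte, P. On strong versions of the central limit theorem. *Math. Nachr.*, 1988.

Strassen, V. An invariance principle for the law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete*, 1964.

Talagrand, M. *Mean Field Models for Spin Glasses, Volume I*. Springer, 2011.

Wichura, M. Some Strassen-type laws of the iterated logarithm for multiparameter stochastic processes with independent increments. *Ann. Probab.*, 1973.

Yang, G. Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760, 2019.

## A. Layers of width comparable to $\log\log N$

**Example 1.** Proposition 1(iii) can fail for $r_N=n:=\lceil\lambda/50\rceil$. Take $L=2$, $\sigma_b=0$, $\phi(z)=(z-1)_+$, $K^0(x,x)=1$, and $\sigma_w^{-2}=\mathbb E\phi(\xi)^2=0.0753\ldots$. Then $K(x,x)=1$, so $g(x)\le\sqrt2$ on $\mathcal G$ by Cauchy–Schwarz.

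Set $d_2=n$, $v=(w_i)_{i\le n}$, $e=v_+/|v_+|$, and $u=(u^2_{d,i}(x))_{i\le n}$. As a process in $d_1$, $\langle e,u\rangle$ has the law of a network with one hidden layer. Choose $d_1\in[\sqrt N,N]$ to maximise it. By Proposition 1, the maximum $s$ satisfies $s\sim\sqrt{2\lambda}$ in probability.

Given $w$ and the first layer, the components orthogonal to $e$ are independent of this choice. Hence $|u-se|\sim\sqrt n$, and $|\phi(u)-se|\le(2+o(1))\sqrt n$. Since $|v|\sim\sqrt n$ and $|v_+|\sim\sqrt{n/2}$, with probability tending to one

$$f_d(x)/\sqrt{2\lambda}\ \ge\ \sigma_w\big(2^{-1/2}-\tfrac15\big)-o(1)\ >\ 1.8 .$$

## B. Proofs

Constants $c,C>0$ may change from line to line. We write $|\cdot|$ for the Euclidean norm, and $\mathcal H$ for the σ-algebra of all parameters except $w$. Given $\mathcal H$, the field $f_d(x)$ is centred Gaussian with covariance $\langle h^L_d(x),h^L_{d'}(x')\rangle$.

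### B.1 Uniform estimates at fixed depth

We first check that $A_j\succeq0$. Suppose $0\preceq k\preceq k'\preceq K^{l-1}$. Let $U=U_1+U_2+U_3$ be a sum of independent centred Gaussian processes with covariances $\sigma_b^2+k$, $k'-k$, and $K^{l-1}-k'$. Then $T_l[k]$, $T_l[k']$, $K^l$ are the second moment kernels of the three terms of the martingale

$$\sigma_w\mathbb E[\phi(U)\mid U_1],\qquad\sigma_w\mathbb E[\phi(U)\mid U_1,U_2],\qquad\sigma_w\phi(U).$$

Thus $0\preceq T_l[k]\preceq T_l[k']\preceq K^l$, and iteration gives $B_{j-1}\preceq B_j$.

For $t=(d,x)$ and $t'=(d',x')$, define

$$\rho_l=\sqrt{\frac{\min\{d_l,d_l'\}}{\max\{d_l,d_l'\}}},\qquad\Delta(t,t')=\max\Big\{|x-x'|,\ \max_l|\log(d_l/d'_l)|\Big\}.$$

Put $K_\rho^0=K^0$, $K^l_\rho=\rho_lT_l[K_\rho^{l-1}]$, and $K_\rho=K^L_\rho$. This kernel is uniformly continuous in $(\rho,x,x')\in[0,1]^L\times\mathbb X^2$. It equals $K$ when all $\rho_l=1$. It equals $B_j$ when the top $j$ entries of $\rho$ are one and the next is zero.

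**Lemma 1.** *For $p\ge2$, the $L^p$ norms of $|f_t-f_{t'}|$ and $|h^L_t-h^L_{t'}|$ are at most $Cp^{(L+1)/2}\Delta(t,t')^{1/2}$. If all widths in $t,t'$ are at least $r$, then*

$$\mathbb P\big(|\langle h^L_t,h^L_{t'}\rangle-K_\rho(x,x')|>\varepsilon\big)\le C_\varepsilon e^{-c_\varepsilon r}.$$

*Proof.* Given the lower layers, $u^l_{t,i}$ and $u^l_{t,i}-u^l_{t',i}$ are centred Gaussian, with variances $\sigma_b^2+|h_t^{l-1}|^2$ and $|h_t^{l-1}-h_{t'}^{l-1}|^2$. Write $h^l_{t,i}=a_i\phi(u^l_{t,i})$. Then $|a|=\sigma_w$, $|a-a'|^2=2\sigma_w^2(1-\rho_l)\le\sigma_w^2\Delta$, and

$$h^l_{t,i}-h^l_{t',i}=a_i\big(\phi(u^l_{t,i})-\phi(u^l_{t',i})\big)+(a_i-a_i')\phi(u^l_{t',i}). \tag{3}$$

Minkowski's inequality gives $\|(\sum_ia_i^2Y_i^2)^{1/2}\|_{L^p}\le|a|\sup_i\|Y_i\|_{L^p}$. By induction, the $L^p$ norms of $|h^l_t|$ and $|h^l_t-h^l_{t'}|$ are at most $Cp^{l/2}$ and $Cp^{l/2}\Delta^{1/2}$. The readout costs one more factor $\sqrt p$.

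For the second claim, $\langle h^l_t,h^l_{t'}\rangle$ is $\rho_l\sigma_w^2$ times an average of at least $r$ conditionally i.i.d. products. When the previous $2\times2$ Gram matrix is bounded, these products are uniformly subexponential, and their mean is uniformly continuous in that matrix. Bernstein's inequality and induction finish the proof. ∎

Let $N_k=\exp(e^{k/2})$, and call $[N_k,N_{k+1})$ block $k$. In statements indexed by $k$, we take $\lambda=k/2$. This is within $1/2$ of $\log\log N$ throughout the block. Let $s_k$ be the minimum of $k^2$ and the values of $r_N$ in the block, so that $s_k/k\to\infty$.

Let $\mathcal T_k$ be the set of $t$ with all widths in $[s_k,N_{k+1}]$. For $\delta\le1$, it has a $\delta$-net with at most $Ce^{L\lambda}\delta^{-(L+d_0)}$ points. Put $\delta_k=\lambda^{-2L-10}$.

**Lemma 2.** *Almost surely, with suprema over $t,t'\in\mathcal T_k$:*

*(a) $\sup_{\Delta\le\delta_k}\big(|f_t-f_{t'}|+|h^L_t-h^L_{t'}|\big)\to0$.*

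*(b) $\sup|\langle h^L_t,h^L_{t'}\rangle-K_\rho(x,x')|\to0$.*

*(c) $\limsup_k\lambda^{-1/2}\sup|f_t|\le C$, and $\lim_{\eta\to0}\limsup_k\lambda^{-1/2}\sup_{\Delta\le\eta}|f_t-f_{t'}|=0$.*

*Proof.* (a) Chain along nets of mesh $2^{-i}\le\delta_k$, using Lemma 1 with $p=\lambda\ge8(L+d_0)$. At level $i$, the number of pairs of net points, raised to the power $1/p$, is at most $C2^{i/4}$. The $L^p$ norm of the supremum is therefore at most

$$C\lambda^{(L+1)/2}\sum_{2^{-i}\le\delta_k}2^{i/4}2^{-i/2}\le C\lambda^{-2}.$$

This is summable in $k$.

(b) A $\delta_k$-net has at most $e^{(L+o(1))\lambda}$ points. Since $s_k/\lambda\to\infty$, Lemma 1 and Borel–Cantelli prove the claim on the net. Part (a) extends it to $\mathcal T_k$.

(c) By (b), the conditional variances of increments with $\Delta\le2\eta$ are eventually below a deterministic $v(\eta)$, which tends to zero with $\eta$. Given $\mathcal H$, the probability that such an increment on the net exceeds $\sqrt{2(2L+1)v(\eta)\lambda}$ is at most $e^{-\lambda+o(\lambda)}$. Apply Borel–Cantelli and (a). The bound on $f_t$ follows in the same way. ∎

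### B.2 Proof of Proposition 1

**Part (i).** Fix $m$, a function $\Phi\in C_c^\infty(\mathbb R^m)$, and rationals $0<a<b\le1$. Let $\pi'$ be proportional to $1/(d_1\cdots d_L)$ on $[N_{k+1}^a,N_{k+1}^b]^L$, and put $F(X)=\sum_d\pi'(d)\Phi(f_d(X))$. By Lemma 2(b), $\mathbb E[F(X)\mid\mathcal H]$ converges to the desired Gaussian expectation, uniformly in $X\in\mathbb X^m$.

Counting shared coordinates gives $\mathbb E|\langle h^L_t,h^L_{t'}\rangle|\le C\rho_L$. The Gaussian Poincaré inequality in $w$ then yields

$$\mathbb E\operatorname{Var}(F(X)\mid\mathcal H)\le C\sum_{d,d'}\pi'(d)\pi'(d')\rho_L\le Ce^{-\lambda}.$$

A $\delta_k$-net of $\mathbb X^m$ has polynomially many points in $\lambda$. Chebyshev's inequality, Borel–Cantelli and Lemma 2(a) thus give almost sure convergence of $F(X)$, uniformly in $X$.

For any $\varepsilon$, a fixed finite list of pairs $(a,b)$ approximates every $\pi_N$ in every late block to within $\varepsilon$ in total variation. Countably many $\Phi$ determine weak convergence, which proves (i).

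**Part (ii).** We need a vector version of the GREM free energy formula. Its proof is the usual one.

**Lemma 3.** *Fix a finite $X$ and $V\in C_c^\infty(\mathbb R^X)$. Consider a tree of height $L$ with branching numbers $n_j=e^{\lambda+O(1)}$. Put independent $\mathcal N(0,A_j(X,X))$ vectors on its level $j$ edges, and let $Y_v$ be their sum along the path to leaf $v$. Then*

$$\frac1\lambda\,\mathbb E\log\Big(e^{-L\lambda}\sum_ve^{\lambda V(Y_v/\sqrt{2\lambda})}\Big)\to F_*:=\max_{g\in\mathcal G}\{V(g(X))-I(g)\}.$$

*Proof.* A level $j$ vector divided by $\sqrt{2\lambda}$ satisfies the Gaussian large deviation principle with speed $\lambda$ and rate $I_j(z)=\min\{\|g\|_j^2:g(X)=z\}$. Call $(z_1,\dots,z_L)$ feasible if $\sum_{i\le j}I_i(z_i)\le j$ for every $j$. Then $F_*$ is the maximum of $V(\sum_jz_j)-\sum_jI_j(z_j)$ over feasible points.

Given $L$ balls, let $\mathsf N$ count the leaves whose rescaled edge vectors lie in the respective balls. Let $p_j$ be the corresponding probabilities, and put $m_j=\prod_{i\le j}n_ip_i$. Grouping pairs of leaves by their last common ancestor, we have

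$$\mathbb E\mathsf N=m_L,\qquad\mathbb P(\mathsf N>0)\le\min_jm_j,\qquad\operatorname{Var}\mathsf N\le m_L^2\sum_jm_j^{-1}.$$

For the lower bound, use balls of radius $\varepsilon$ around $(1-\varepsilon)z$, where $z$ is feasible. All $m_j$ tend to infinity, so $\mathsf N\ge m_L/2$ with probability tending to one.

For the upper bound, with probability tending to one all rescaled edge vectors lie in a fixed compact set. By lower semicontinuity, each infeasible point has a product neighbourhood for which some $m_j\to0$. Each feasible point has one of radius at most $\varepsilon$ for which, by Markov's inequality,

$$\mathsf N\le\exp\Big\{\lambda\Big(L-\sum_jI_j(z_j)+\varepsilon\Big)\Big\}$$

with probability tending to one. Take a finite subcover and let $\varepsilon\to0$. This proves convergence in probability. Boundedness of $V$ gives convergence of the means. ∎

We first prove (ii) for functionals $V(g(X))$ as in Lemma 3. For an interval $J$, set

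$$F_k(J)=\frac1\lambda\log\sum_{d\in J^L}\frac{e^{-L\lambda}}{d_1\cdots d_L}\,e^{\lambda V(f_d(X)/\sqrt{2\lambda})}.$$

For $N$ in block $k$,

$$[N_k^{0.9},N_k]\subset[r_N,N]\subset[s_k,N_{k+1}].$$

The normalising constant of $\pi_N$ is $e^{L\lambda+O(1)}$, and $\lambda\mapsto\lambda V(z/\sqrt{2\lambda})$ has a uniformly bounded derivative. It therefore suffices to prove $F_k(J)\to F_*$ for the first and last of these intervals.

Fix $\eta>0$. Assign the width $d_l$ to the cell $\lfloor\eta^{-1}\log d_l\rfloor$. Split $J^L$ into classes according to the residues of the $L$ cell indices modulo $\lceil\eta^{-2}\rceil+1$. The number of classes does not depend on $k$.

Within a class, equal cells have $\rho_l\ge e^{-\eta/2}$, and unequal cells have $\rho_l\le e^{-1/(2\eta)}$. Reading the cells of $d$ from layer $L$ downwards assigns $d$ to a leaf of a tree. Let $Y_d$ be the field of Lemma 3 at that leaf. Its covariance is $B_j(X,X)$ when two paths share exactly $j$ edges. By Lemma 2(b), the conditional covariances of $(f_d(X))$ eventually differ from those of $(Y_d)$ by at most $\omega(\eta)$ in each entry, where $\omega(\eta)\to0$ as $\eta\to0$.

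Let $\Psi$ be the expression $F_k(J)$ restricted to one class, viewed as a function of the vectors $f_d(X)$. Differentiating gives

$$\sum_a|\partial_a\Psi|\le C\lambda^{-1/2},\qquad\sum_{a,b}|\partial_a\partial_b\Psi|\le C .$$

For centred Gaussian vectors whose covariances differ entrywise by at most $\omega$, Gaussian interpolation (Talagrand, 2011, §1.3) bounds the difference of the expectations of $\Psi$ by $\frac\omega2\sup\sum_{a,b}|\partial_a\partial_b\Psi|$. Hence

$$|\mathbb E[\Psi(f)\mid\mathcal H]-\mathbb E\Psi(Y)|\le C\omega(\eta).$$

In each layer, the class has $e^{\lambda+O(1)}$ cells. Their weights $\sum1/d_l$ tend uniformly to $\eta$, except for at most two end cells, which may be lighter. Deleting or completing the end cells and applying Lemma 3 shows that $\mathbb E\Psi(Y)\to F_*$.

As a function of $w$, $\Psi(f)$ is eventually $C\lambda^{-1/2}$-Lipschitz. It therefore deviates from its conditional mean by $\varepsilon$ with probability at most $2e^{-c\varepsilon^2\lambda}$, which is summable. Finally, $F_k(J)$ is the maximum of $\Psi(f)$ over the classes, up to $O(1/\lambda)$. Letting $\eta\to0$ proves $F_k(J)\to F_*$ almost surely.

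For general $V$, interpolate functions from a finite net of $\mathbb X$ using a partition of unity. By Lemma 2(c) and compactness of $\mathcal G$, a sufficiently fine net changes $V$ arbitrarily little on $\mathcal G$ and, eventually, on all $f_d/\sqrt{2\lambda}$. The resulting function of finitely many values can be approximated uniformly on bounded sets from a fixed countable subset of $C_c^\infty$. This proves (ii) on a single event.

**Part (iii).** For $g\in\mathcal G$, apply (ii) to $V=-a\|\cdot-g\|_\infty$. Since $I(g)\le L$,

$$\limsup_N\min_{d\in\mathcal D_N}\|f_d/\sqrt{2\lambda}-g\|_\infty\le L/a .$$

Let $a\to\infty$. Compactness makes the convergence uniform in $g$.

Conversely, suppose that for infinitely many $N$ some $f_d/\sqrt{2\lambda}$ is at distance at least $2\varepsilon$ from $\mathcal G$. By Lemma 2(c), the distance is at least $\varepsilon$ throughout a neighbourhood of $d$ of $\pi_N$-mass at least $ce^{-L\lambda}$. For $V=a\operatorname{dist}(\cdot,\mathcal G)$, the left side of (ii) is then at least $a\varepsilon-L-o(1)$. The right side is zero, which is a contradiction for large $a$.

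**Part (iv).** Repeat (ii) and (iii) on the diagonal, with $r_N=\sqrt N$ and weights $e^{-\lambda}/n$. All $\rho_l$ now coincide, so the tree has one level, with covariance $K$. The limit set is the unit ball of its RKHS. The claim follows because $\log\log n\sim\lambda$ uniformly on $[\sqrt N,N]$. ∎

### B.3 Proofs of the corollaries

*Proof of Corollary 1.* Let $c_j=\psi^{\circ j}(0)$ and $p_j=c_j-c_{j-1}$. Proposition 1(iii) gives

$$\Lambda_L=\max\Big\{\sum_{j<L}\sqrt{p_j}\,z_j+\sqrt{1-c_{L-1}}\,z_L:\ \sum_{i\le j}z_i^2\le j\ \text{ for all }j\Big\}.$$

Convexity gives $p_{j+1}\le\psi'(c_\infty)p_j\le p_j$. The constraints imply $\sum_{i\le j}z_i\le j$ and $z_L\le\sqrt L$. By summation by parts,

$$\Lambda_L\le\sum_{j<L}\sqrt{p_j}+\sqrt{L(1-c_{L-1})}.$$

Each of the two terms is also a lower bound, as seen from $z=(1,\dots,1)$ and $z=(0,\dots,0,\sqrt L)$.

If $\chi\ne1$, then $\psi'(c_\infty)<1$, so $p_j$ and $c_\infty-c_j$ decay geometrically. This settles both noncritical cases.

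If $\chi=1$ and $0<\psi''(1)<\infty$, Kolmogorov's estimate gives $1-c_j\sim2/(\psi''(1)j)$ (Athreya & Ney, 1972). Hence $p_{j+1}=\psi(c_j)-c_j\sim2/(\psi''(1)j^2)$.

For the ReLU, $\psi(1-e)-(1-e)\sim Ce^{3/2}$. This gives $1-c_j\asymp j^{-2}$ (Hayou et al., 2019) and $p_j\asymp j^{-3}$. Substituting these rates into the bounds proves the remaining cases. ∎

*Proof of Corollary 2.* For (a), apply Proposition 1(i) to the numerator and denominator in Bayes' rule, as in Hron et al. (2020).

For (b), the objective is strictly convex in $(g_1,\dots,g_L)$, so the minimiser $g^*$ is unique. Apply Proposition 1(ii) to $V(g)=-|y-g(X)|^2/\sigma^2$ and to $V(g)-(\varepsilon-\|g-g^*\|_\infty)_+$. The second limit is strictly smaller, so the posterior mass outside the $\varepsilon$-ball around $g^*$ vanishes.

Without the constraints, the minimiser is $g_j=A_j(\cdot,X)\alpha$. It is feasible exactly under the stated inequalities, which proves sufficiency.

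Conversely, suppose $g^*=K(\cdot,X)\alpha$, with optimal feasible decomposition $(g_j)$. Multiplying by $s\in[0,1]$ preserves feasibility, so the derivative of the objective at $s=1$ is nonpositive. Thus

$$\sum_j\|g_j\|_j^2\le\sigma^{-2}(y-g^*(X))^\top g^*(X)=\alpha^\top K(X,X)\alpha .$$

So $(g_j)$ attains the unconstrained minimum, and the unconstrained minimiser is feasible. ∎

### B.4 Proof of Proposition 2

Under Assumption 2, $\psi(c)=\sum_{k\text{ odd}}a_kc^k$ with $a_k\ge0$ and $\sum_ka_k=1$. Since $\phi$ is bounded, $a_1<1$, and so $\chi=\sum_kka_k>1$.

Put $\Gamma(e)=1-\psi(1-e)$. On $[0,1]$ this function is increasing and concave, with $\Gamma(0)=0$, $\Gamma'(0)=\chi$ and $\Gamma(1)=1$. In particular, $\Gamma(e)\ge e$ there.

Fix a small $\varepsilon>0$, and let $\gamma=n^{-1/5}$. Note that $S\asymp LH$. Call a quantity *negligible* if it is $O(e^{-cH})$ for some $c>0$, which may depend on $\varepsilon$. Multiplication by a fixed power of $M$ preserves this property.

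**Step 1: propagation through the layers.** For $h^l=h^l_d(x)$ and $h'^l=h^l_{d'}(x')$, let $R_l$ be the squared sine of the angle between them. Let $\delta_l=|h^l-h'^l|$.

**Lemma 4.** *With probability tending to one, the following hold for all $d,d'\in\{n,\dots,2n\}^L$, $x,x'\in X^*$ and $l\le L$.*

*(a) $|h^l|^2=1+O(\gamma)$.*

*(b) $R_l\ge(1-C\gamma)\Gamma(R_{l-1})$.*

*(c) If $|d_l-d'_l|\ge n^\varepsilon$, then $R_l\ge|d_l-d_l'|/(5n)$.*

*(d) If $\delta_{l-1}\le c_\varepsilon$, then $\delta_l\le\chi^{(1+\varepsilon)/2}\delta_{l-1}+C\sqrt{|d_l-d_l'|/n}$.*

*(e) If $d=d'$, then $\langle h^L,h'^L\rangle=K(x,x')+O(L\gamma)$.*

*Proof.* We condition on the lower layers and use induction. Each estimate below fails with probability at most $Ce^{-n^c}$. There are only $\exp(n^{o(1)})$ choices of indices, so a union bound applies.

(a) Let $\nu(Q)=\mathbb E\phi(\sqrt Q\xi)^2$. Concavity gives $0\le z\phi'(z)\le\phi(z)$ for $z>0$, and the second inequality is strict for large $z$. Thus $\nu(1)=1$ and $|\nu'|\le\beta<1$ near one. Hoeffding's inequality gives $\big||h^l|^2-\nu(|h^{l-1}|^2)\big|\le\gamma$, so the error never exceeds $\gamma/(1-\beta)$.

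We record an estimate for later use. If $Q=1+O(\gamma)$, the derivative of $\phi(\sqrt Qz)-\phi(z)$ is $O(\gamma(1+|z|))$. Hence, for standard Gaussians $U,U'$ with correlation $1-e$,

$$\|\phi(\sqrt QU)-\phi(\sqrt QU')\|_{L^2}=\sqrt{2\Gamma(e)}+O(\gamma\sqrt e). \tag{4}$$

(b) Write $R=R_{l-1}$ and $Q=|h'^{l-1}|^2$. The preactivations can be represented as

$$u_i=|h^{l-1}|\zeta_i,\qquad u_i'=\sqrt Q\big(\pm\sqrt{1-R}\,\zeta_i+\sqrt R\,\xi_i\big),$$

with independent standard Gaussians $\zeta_i,\xi_i$. Let $v_i=\operatorname{Var}(\phi(u_i')\mid\zeta_i)\in[0,CR]$. Two conditionally independent copies of $u_i'$ have correlation $1-R$, so (4) gives $\mathbb Ev_i=\Gamma(R)+O(\gamma R)$.

Let $\tau$ be the distance from $h'^l$ to the line spanned by $h^l$. Given $\zeta$, that line is fixed, and $h'^l$ has diagonal covariance with entries $v_i/d_l'$. By Hoeffding's inequality,

$$\mathbb E[\tau^2\mid\zeta]\ge\frac1{d_l'}\Big(\sum_{i\le d'_l}v_i-\max_iv_i\Big)\ge\Gamma(R)-C\gamma R .$$

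As a function of $\xi$, $\tau$ is $C\sqrt{R/n}$-Lipschitz. Gaussian concentration gives $\tau\ge\mathbb E[\tau^2\mid\zeta]^{1/2}-\gamma\sqrt R$. Now use $R\le\Gamma(R)$ and $R_l=\tau^2/|h'^l|^2$.

(c) By symmetry, assume $k=d'_l-d_l>0$. The $k$ extra coordinates of $h'^l$ are orthogonal to $h^l$. By Hoeffding's inequality, their squares sum to at least $k/(2d'_l)\ge k/(4n)$. Divide by $|h'^l|^2$.

(d) Write $u_i'-u_i=\delta_{l-1}(\zeta_i\cos\vartheta+\xi_i\sin\vartheta)$ for a suitable angle $\vartheta$. Taylor's formula gives

$$\mathbb E(\phi(u_i')-\phi(u_i))^2=\delta_{l-1}^2\Big(\cos^2\vartheta\ \mathbb E[\xi^2\phi'(\xi)^2]+\chi\sin^2\vartheta+O(\gamma+\delta_{l-1})\Big).$$

Since $\phi'(z)^2$ is nonincreasing in $|z|$, Chebyshev's association inequality gives $\mathbb E[\xi^2\phi'(\xi)^2]\le\chi$. Bernstein's inequality then bounds the norm of the first term in (3) by $\chi^{(1+\varepsilon)/2}\delta_{l-1}$. Boundedness of $\phi$ handles the second term.

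(e) Let $e_l$ be one minus the cosine between $h^l$ and $h'^l$, and let $Q_l,Q_l'$ be their squared norms. By oddness, we may replace $x'$ by $-x'$ and assume $e_0\in(0,1]$; the case $e_0=0$ follows from (a). The NNGP values satisfy $e^*_0=e_0$ and $e^*_l=\Gamma(e^*_{l-1})$. With $\kappa=2/(1-\beta)$, we prove by induction that

$$|Q_l-Q_l'|\le\kappa\gamma\sqrt{e_l},\qquad|\log(e_l/e_l^*)|\le Cl\gamma .$$

Put $e=e_{l-1}$. Then $e\le1+o(1)$, so $\Gamma(e)\ge(1-o(1))e$. The difference $u_i-u_i'$ has standard deviation $O(\sqrt e)$, and $\phi^2$ is Lipschitz. Subgaussian concentration therefore gives $|Q_l-Q_l'|\le(\beta\kappa+1)\gamma\sqrt e$.

By (4), the hypothesis on $|Q_{l-1}-Q'_{l-1}|$, and Bernstein's inequality, $\delta_l^2=2\Gamma(e)(1+O(\gamma))$. The identity

$$\delta_l^2=\big(\sqrt{Q_l}-\sqrt{Q_l'}\big)^2+2\sqrt{Q_lQ_l'}\,e_l$$

then yields $e_l=\Gamma(e)(1+O(\gamma))$. The first inductive claim follows because $\beta\kappa+1<\kappa$.

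The second follows because $\log\Gamma(e)$ is 1-Lipschitz in $\log e$ on $(0,1+c]$. This holds on $(0,1]$ by concavity, and slightly beyond because $\Gamma'(1)=a_1<1$. Together with (a), the second claim proves (e). ∎

From now on we condition on $\mathcal H$, on the event of Lemma 4. In exponents of the form $(1\pm C\varepsilon)S$, the constant $C$ does not depend on $\varepsilon$.

**Step 2: most pairs are nearly independent.** Let $J=\lceil\varepsilon H\rceil$. Call $d,d'$ *separated* if, for some $l\le L-J$,

$$|d_l-d_l'|\ge k_l:=\max\{n^\varepsilon,\ 5n\chi^{-(1-\varepsilon)(L-J-l)}\}.$$

By Lemma 4(b), there is a constant $R_*\in(0,1)$ with $R_{i+1}\ge\min\{\chi^{1-\varepsilon}R_i,R_*\}$. Lemma 4(c) therefore gives $R_{L-J}\ge R_*$ for separated pairs. In the remaining layers,

$$1-R_{i+1}\le\frac{\psi(1-R_*)}{1-R_*}(1-R_i)+C\gamma,$$

and the ratio is below one. Thus all covariances between $f_d(X^*)$ and $f_{d'}(X^*)$ are negligible. Moreover,

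$$\pi^{\otimes2}(\text{not separated})\le\prod_{l\le L-J}\frac{3k_l}{n}\le e^{-(1-\varepsilon)S+C(J+1)H+CL}\le e^{-(1-C\varepsilon)S}. \tag{5}$$

**Step 3: a matching cover.** In layer $l$, partition $\{n,\dots,2n\}$ into at most $\min\{n+1,\,1+\chi^{(1+\varepsilon)(L-l)}e^{\varepsilon H}\}$ intervals of diameter at most $n\chi^{-(1+\varepsilon)(L-l)}e^{-\varepsilon H}$. Their products form at most $e^{(1+C\varepsilon)S}$ boxes.

For $d,d'$ in one box and $x=x'$, induction with Lemma 4(d) shows that every $\delta_l$ is at most $CLe^{-\varepsilon H/2}\le c_\varepsilon$. It also gives

$$\delta_L^2\le CL\sum_l\chi^{(1+\varepsilon)(L-l)}|d_l-d_l'|/n .$$

The right side is the increment variance of a sum of $L$ independent Brownian motions, each run for time at most $CLe^{-\varepsilon H}$. By the Sudakov–Fernique inequality, the expected oscillation of $f_d(x)$ over a box is at most $CL^{3/2}e^{-\varepsilon H/2}$.

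There are $e^{O(L^2)}$ choices of a box and an input. By Gaussian concentration, with probability tending to one all these oscillations are at most $CL^2e^{-\varepsilon H/2}$, which is negligible.

**Step 4: three facts about the likelihood.** Let $p=\ell/Z$, the density of $P_{f|D}$ with respect to $P_f$.

First, $\log p$ has posterior mean $\mathrm{KL}$ and posterior variance at most $2\,\mathrm{KL}$. To see this, choose coordinates on the support of $f(X)$ in which the prior is standard and the posterior is $\bigotimes_i\mathcal N(\mu_i,v_i)$, with $v_i\in(0,1]$. The variance is

$$\sum_i\big(\mu_i^2v_i+\tfrac12(1-v_i)^2\big)\le\sum_i(\mu_i^2+v_i-1-\log v_i)=2\,\mathrm{KL}.$$

Second, Jensen's inequality gives $-2\sigma^2\log Z\le|y|^2+|X|\le M$. Hence $|y-z|^2\le M$ wherever $p(z)\ge1$.

Third, let $F$ be centred Gaussian, with covariance $\Sigma$ negligibly far from $K(X^*,X^*)$. Uniformly over $CM$-Lipschitz functions $\Phi$ with values in $[0,1]$,

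$$\mathbb E[p(F)\Phi(F)]=\int\Phi\,\mathrm dP_{f|D}+o(1). \tag{6}$$

Indeed, put $G=(\Sigma_{XX}+\sigma^2\mathrm{Id})^{-1}$. Then $\mathbb E\ell(F)=\det(\sigma^2G)^{1/2}e^{-y^\top Gy/2}$. The law of $F$ reweighted by $\ell$ is Gaussian, with mean $\Sigma_{\cdot X}Gy$ and covariance $\Sigma-\Sigma_{\cdot X}G\Sigma_{X\cdot}$. Since $\|G\|\le\sigma^{-2}$ and $\|\Sigma\|\le2M$, the log evidence, mean and covariance differ negligibly from their NNGP values. So do the square roots of the covariances, because $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$. This proves (6).

By Lemma 4(e), (6) applies to every $f_d(X^*)$. The same argument applies to a separated pair, with two independent copies of the model as the reference.

**Step 5: below the threshold.** Suppose $\mathrm{KL}\le(1-3a)S$ for some $a>0$, and choose $\varepsilon$ with $C\varepsilon<a$. Put $s=(1-2a)S$ and

$$\Xi=\min\{1,(s+1-\log p)_+\}.$$

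Then $p\,\Xi\le e^{s+1}$. By the second fact, $\Xi$ is $C\sqrt M$-Lipschitz. By the first fact and Chebyshev's inequality, $\int(1-\Xi)\,\mathrm dP_{f|D}\to0$.

Let $Y=\sum_d\pi(d)(p\,\Xi\,\Phi_n)(f_d)$ and $\mu=\int\Phi_n\,\mathrm dP_{f|D}$. Equation (6) gives $\mathbb E[Y\mid\mathcal H]=\mu+o(1)$. For the second moment, use (6) on separated pairs. On the other pairs, bound one factor by $e^{s+1}$ and use (5). This gives

$$\mathbb E[Y^2\mid\mathcal H]\le\mu^2+o(1)+2e^{s+1}e^{-(1-a)S}=\mu^2+o(1).$$

The discarded sum $\sum_d\pi(d)\big(p(1-\Xi)\big)(f_d)$ has conditional mean $o(1)$, again by (6). Hence $\sum_d\pi(d)(p\,\Phi_n)(f_d)-\mu\to0$ in probability. Taking $\Phi_n=1$ gives $\hat Z/Z\to1$, and dividing proves (a).

**Step 6: above the threshold.** Suppose $\mathrm{KL}\ge(1+3a)S$, and again choose $C\varepsilon<a$. Put $s=(1+2a)S$ and $\mathcal U_n=\{\log p\ge s\}$. By the first fact, the posterior probability of $\mathcal U_n$ tends to one.

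Fix a representative $\bar d$ in each box. If $f_d(X)\in\mathcal U_n$, then the oscillation bound and the second fact give $\log p(f_{\bar d}(X))\ge s-1$ for the representative of its box. By (6), Markov's inequality and a union bound, the probability that any representative satisfies this is at most

$$2e^{(1+a)S}e^{-s+1}\to0 .$$

This proves (b). ∎
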